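# Optimal Estimation of the Absolute Inner Product under In-Sample Linkage Disequilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $T$-score $\sum_{i=1}^n|\theta_i\mu_i|$ of Ma, Cai and Li measures the signal shared by two Gaussian vectors of $z$-scores. For independent $z$-scores, no estimator improves on thresholding by more than logarithmic factors. However, $z$-scores computed from $N\ll n$ subjects have a sample correlation matrix of rank at most $N$ as their covariance. We show that knowing this matrix improves the rate polynomially. For typical such matrices, means bounded by $L$, and at most $s\ge N$ shared signals, the minimax mean squared error is $L^2s^2(N^{-1/2}+N/s)$. This holds up to constants when $s\ge N^{3/2}$, and up to a factor $\log^2 n$ otherwise. In particular, there are correlation matrices with vanishing off-diagonal entries under which $\|\theta\|_1/n$ has minimax risk $n^{-1/3}$, compared with $1/\log n$ under independence. The estimator is based on a dense model theorem. Assuming sub-exponential hardness of learning with errors, no polynomial-time estimator gains more than a power of $\log n$.

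## 1. Introduction

### 1.1 Summary statistics from few subjects

A common way to prioritize disease genes is to compare the summary statistics of a genome-wide association study (GWAS) with those of an expression quantitative trait loci (eQTL) study. Ma, Cai and Li (2018) model the two vectors of $z$-scores over $n$ single nucleotide polymorphisms (SNPs) as independent observations $\mathbf x\sim N(\theta,\Sigma_1)$ and $\mathbf y\sim N(\mu,\Sigma_2)$. They quantify the shared signal by the $T$-score
$$T(\theta,\mu)=\sum_{i=1}^n|\theta_i\mu_i|.$$

Suppose the means are bounded by $L\gtrsim\sqrt{\log n}$ and their supports overlap in at most $s\asymp n^\beta$ coordinates. For identity covariances, they show that the minimax mean squared error is $L^2s^2\log n$ if $\beta<1/2$, and $L^2s^2/\log n$ if $\beta>1/2$. The error per shared signal therefore decays at best logarithmically.

In their heart failure application, $347{,}019$ eQTL $z$-scores are computed from $136$ hearts. Conditionally on the genotypes, $\Sigma_1$ has rank below $136$. It is the in-sample linkage disequilibrium (LD) matrix, which the investigators can compute exactly. This paper asks: *how well can the $T$-score be estimated when the covariances are the in-sample LD matrices and are known?*

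### 1.2 Justification of the model

Let $u_i$ be the genotype vector of SNP $i$ in the first study, with covariates projected out and length scaled to one. It lies in a space whose dimension $N_1$ is the residual degrees of freedom. When the error variance is known, the marginal $z$-score is the inner product of $u_i$ with the standardized trait. All SNPs therefore share one error vector. With analogous vectors $v_i$ for the second study, we obtain
$$\mathbf x=\theta+Ug,\qquad \mathbf y=\mu+Vh,\qquad g\sim N(0,I_{N_1}),\quad h\sim N(0,I_{N_2}).\tag{1}$$
Here $g$ and $h$ are independent, and $U,V$ have rows $u_i,v_i$. The covariances $\Sigma_1=UU^\top$ and $\Sigma_2=VV^\top$ have unit diagonals. They determine $U$ and $V$ up to irrelevant rotations.

Our main results concern the *spherical design*, in which all the $u_i$ and $v_i$ are independent and uniform on their unit spheres. This is their exact law for unlinked SNPs with Gaussian genotype scores. Linked SNPs are treated in Section 2.4.

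Low rank does not reveal the individual means. Under the prior $\theta=Ua$ with $a\sim N(0,I_{N_1})$, every $\theta_i$ has posterior variance $1/2$.

### 1.3 Related works

Logarithmic rates for non-smooth functionals go back to Lepski, Nemirovski and Spokoiny (1999), whose unbiased estimation of trigonometric approximations we use. Cai and Low (2011) obtained the rate $1/\log n$ for $\|\theta\|_1/n$ under independence. Collier, Comminges and Tsybakov (2020) treated sparse means. Ma, Cai and Li (2018) showed that thresholding retains its risk under arbitrary correlation. Their supplement notes that known covariances might change the rate, without determining it.

Known correlation can help in sparse detection and estimation (Hall and Jin, 2010; Kotekal and Gao, 2021, 2023). Wang, Yang and Tsybakov (2024) studied the $\ell_2$ norm under partially known correlation. For general covariances and i.i.d. means, Han and Zhang (2026) estimate the distribution of the means in Wasserstein distance. Their rate is $\{\log(n/\|\Sigma\|_{\rm op})\}^{-1/2}$, which is again logarithmic in model (1).

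Our upper bound borrows the notion of a dense model from Green and Tao (2008). The proof of such theorems by duality is due to Gowers (2010) and Reingold et al. (2008), and Conlon and Gowers (2016) developed it for random sets. We combine duality with the sampling argument behind margin bounds for voting classifiers (Schapire et al., 1998; Breiman, 1999).

Our computational lower bound starts from continuous learning with errors (Bruna et al., 2021; Gupte, Vafa and Vaikuntanathan, 2022). We use the version of Diakonikolas, Kane and Ren (2023), who also exploited the correlation between a kink and a periodic signal, in ReLU regression.

### 1.4 Main contributions

We determine the minimax rate for typical in-sample LD matrices, up to constants in one regime and logarithmic factors in the others. For $N_1=N_2=N$, the results compare with the independent case as follows.

| Covariances | Overlap | Minimax mean squared error divided by $L^2s^2$ |
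|---|---|---|
| Identity (Ma, Cai and Li) | $\beta<1/2$ | $\log n$ |
| Identity (Ma, Cai and Li) | $\beta>1/2$ | $1/\log n$ |
| In-sample LD | $s<N$ | between $1/\log^2n$ and $\log n$ |
| In-sample LD | $N\le s<N^{3/2}$ | between $N/(s\log^2n)$ and $N/s$ |
| In-sample LD | $s\ge N^{3/2}$ | $N^{-1/2}$ |

A polynomial gain appears once the overlap is polynomially larger than the number of subjects. It holds uniformly over the means, which may be chosen after the design. Under a standard lattice assumption, we also prove that this gain cannot be realized in polynomial time.

## 2. Minimax Optimal Estimation under In-Sample LD

### 2.1 Minimax lower bounds

We keep the parameter space of Ma, Cai and Li (2018) for the means:
$$\Theta=\{(\theta,\mu):\ |\mathrm{supp}(\theta)\cap\mathrm{supp}(\mu)|\le s,\ \max(\|\theta\|_\infty,\|\mu\|_\infty)\le L\}.$$
Throughout, $s=\lfloor n^\beta\rfloor$ and $N_j=\lfloor n^{\alpha_j}\rfloor$, for fixed $\beta\in(0,1]$ and $\alpha_1,\alpha_2\in(0,1)$. We set
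$$N_-=\min(N_1,N_2),\qquad N_+=\max(N_1,N_2),\qquad M=8\sqrt{\log n},$$
and assume $M\le L\le n$. All statements are for large $n$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed exponents.

For a fixed design and a possibly randomized estimator, define
$$\mathcal R(\hat T)=\frac1{n^2}\mathbb E(\hat T-T(\theta,\mu))^2,\qquad \mathcal R^*(U,V)=\inf_{\hat T}\sup_{\Theta}\mathcal R(\hat T).$$

**Theorem 1.** *Under the spherical design, with probability tending to one,*
$$\mathcal R^*(U,V)\gtrsim\frac{L^2s^2}{n^2}\left\{\frac1{\sqrt{N_-}}+\frac{\min(1,N_+/s)}{\log^2n}\right\}.$$
*The first term is a lower bound for every design with unit rows.*

### 2.2 Optimal estimators via dense models

If $X\sim N(\vartheta,1)$, the unbiased estimator $e^{t^2/2+\mathrm itX}$ of $e^{\mathrm it\vartheta}$ has variance $e^{t^2}-1$. In an average over SNPs, these diagonal variance terms limit the usable frequencies to $t\lesssim\sqrt{\log n}$. We replace the average by an integral against a continuous distribution of genotype vectors. The integral has no diagonal terms, and frequencies up to order $N_-^{1/4}$ become usable.

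Assume $s\ge N_+$. Write $w_i=(u_i,v_i)$, and let $P$ be the average of the laws of $w_1,\dots,w_n$. The construction has four steps.

**Step 1: locating the overlap.** Consider all pairs $\theta'\in\mathbf x+\mathrm{col}(U)$ and $\mu'\in\mathbf y+\mathrm{col}(V)$ whose supports overlap in at most $s$ coordinates. Let $S_0$ be the union of their overlaps.

**Proposition 1.** *If $s\ge N_+$, any $N_1$ rows of $U$ are linearly independent, and any $N_2$ rows of $V$ are linearly independent, then $|S_0|\le12s$.*

Enlarge $S_0$ by a fixed rule to a set $S$ of size $m=\min(n,12s)$. It contains the true overlap. It is also non-random given the parameters and the design, because the two cosets do not depend on the noise.

**Step 2: sample splitting.** Draw independent copies $g',h'$ of $g,h$, and set
$$\tilde{\mathbf x}=\mathbf x+Ug',\qquad\tilde{\mathbf y}=\mathbf y+Vh',\qquad \hat a=-2g',\qquad\hat b=-2h'.$$
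With $a=-(g+g')$ and $b=-(h+h')$, we have
$$\theta=\tilde{\mathbf x}+Ua,\qquad\mu=\tilde{\mathbf y}+Vb,\qquad(\hat a,\hat b)\mid(a,b)\sim N((a,b),2I).\tag{2}$$
If a coordinate of $\tilde{\mathbf x}$ or $\tilde{\mathbf y}$ exceeds $L+M$ in absolute value, we output $0$.

**Step 3: Fourier expansion.** For $|p|\le L+M$, extend $z\mapsto|p+z|$ from $[-M,M]$ to a $4M$-periodic function by reflection at the endpoints. Its second derivative is a measure of total variation at most $8$ per period. With $\omega=\pi/(2M)$, it follows that
$$|p+z|=\sum_{k\in\mathbb Z}c_k(p)e^{\mathrm ik\omega z}\quad(|z|\le M),\qquad |c_k(p)|\le\lambda_k,$$
where $\lambda_0=3L$ and $\lambda_k=M/k^2$ for $k\neq0$. For $w=(u,v)$, define
$$e_{kl}(w;a,b)=e^{\mathrm i\omega(k\langle u,a\rangle+l\langle v,b\rangle)},\qquad 
\nu_{kl}=\frac1m\sum_{i\in S}\frac{c_k(\tilde x_i)c_l(\tilde y_i)}{\lambda_k\lambda_l}\,\delta_{w_i}.$$
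Whenever $\|Ua\|_\infty,\|Vb\|_\infty\le M$, we then have
$$T(\theta,\mu)=m\sum_{k,l}\lambda_k\lambda_l\int e_{kl}(w;a,b)\,d\nu_{kl}(w).\tag{3}$$

**Step 4: passing to a dense model.** The following proposition is the main tool. The spherical design corresponds to $\ell=1$.

**Proposition 2.** *Suppose the indices can be split into $\ell$ groups, with the $w_i$ independent within each group. With probability $1-O(1/n)$, the following holds simultaneously for all nonempty $S\subset\{1,\dots,n\}$ and all complex $c_i$ with $|c_i|\le1$. There is a complex function $f$ with $\|f\|_{L^1(P)}\le2$ and $\|f\|_\infty\le2n^3$ such that*
$$\sup_{\|A\|_2\le n^2}\left|\frac1{|S|}\sum_{i\in S}c_ie^{\mathrm i\langle w_i,A\rangle}-\int e^{\mathrm i\langle w,A\rangle}f\,dP\right|\lesssim\sqrt{\frac{\ell N_+\log n}{|S|}}.$$

Rounding the $c_i$ to a grid of mesh $1/n$ does not affect this bound. Thus $f$ can be selected measurably, from a finite list. Let $f_{kl}$ be the function selected for $\nu_{kl}$, and put
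$$K_0=\lfloor M\sqrt{\log N_-}/5\rfloor,\qquad K=\lfloor MN_-^{1/4}/5\rfloor,\qquad t_{kl}^2=2\omega^2(k^2+l^2).$$
Set $\tilde\nu_{kl}=\nu_{kl}$ if $\max(|k|,|l|)\le K_0$, and $d\tilde\nu_{kl}=f_{kl}\,dP$ otherwise. Our estimator $\widehat T$ is the point of $[0,sL^2]$ nearest to
$$m\sum_{|k|,|l|\le K}\lambda_k\lambda_l\,e^{t_{kl}^2/2}\int e_{kl}(w;\hat a,\hat b)\,d\tilde\nu_{kl}(w).\tag{4}$$

For $s<N_+$ we use the thresholding estimator
$$\widetilde T=\min\Big\{sL^2,\ \sum_{i=1}^n(|x_i|-M)_+(|y_i|-M)_+\Big\}.$$

### 2.3 Theoretical properties and minimax optimality

**Theorem 2.** *Under the spherical design with $s\ge N_+$, with probability $1-O(1/n)$,*
$$\sup_\Theta\mathcal R(\widehat T)\lesssim\frac{L^2s^2}{n^2}\left(\frac1{\sqrt{N_-}}+\frac{N_+}s\right).$$
*For every $s$ and every design, $\sup_\Theta\mathcal R(\widetilde T)\lesssim L^2s^2\log n/n^2$.*

The second statement is a version of Theorem 4 of Ma, Cai and Li (2018), included for completeness. Theorems 1 and 2 give the table in Section 1.4. In particular, if $s\ge N_+\sqrt{N_-}$, then with probability tending to one
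$$\mathcal R^*(U,V)\asymp\frac{L^2s^2}{n^2\sqrt{N_-}}.$$

The phenomenon already occurs for a single mean vector.

**Corollary 1.** *Let $\Sigma=UU^\top$, where $U$ is spherical with $\lfloor n^{2/3}\rfloor$ columns, and observe $\mathbf x\sim N(\theta,\Sigma)$. With probability tending to one, $\max_{i\ne j}|\Sigma_{ij}|\lesssim n^{-1/3}\sqrt{\log n}$ and*
$$\inf_{\hat F}\sup_{\|\theta\|_\infty\le n}\mathbb E\Big(\hat F-\frac{\|\theta\|_1}n\Big)^2\asymp n^{-1/3}.$$

Thus polynomially small correlations can remove the logarithmic barrier of Cai and Low (2011).

### 2.4 Linked SNPs

Neither rotational invariance nor independence of neighboring SNPs is needed for a polynomial rate.

**Theorem 3.** *Let $s=n$. Suppose the rows $w_i$ form independent blocks of size at most $\ell$, with arbitrary dependence within blocks. Suppose that, for a fixed $c_0>0$, all $i$, all unit vectors $e,e'$ and all $r>0$,*
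$$\Pr(|\langle u_i,e\rangle|>r)\le2e^{-c_0N_1r^2},\qquad\Pr(|\langle v_i,e'\rangle|>r)\le2e^{-c_0N_2r^2}.\tag{5}$$
*Then, with probability $1-O(1/n)$,*
$$\mathcal R^*(U,V)\lesssim L^2\left(\sqrt{\frac{\log n}{N_-}}+\frac{\ell N_+\log^2n}n\right).$$

The spherical design satisfies (5) with $c_0=1/2$. The condition also allows discrete genotypes.

### 2.5 A computational barrier

The construction of $\widehat T$ is not efficient. We show that this is unavoidable under the following hypothesis.

**Hypothesis H.** For every $\gamma>0$ there is $t\asymp(\log N)^{1/2+\gamma}$ with the following property. Given polynomially many pairs $(G_i,\varphi_i)$ with i.i.d. $G_i\sim N(0,I_N)$, no polynomial-time algorithm distinguishes these two cases with constant advantage:

- The $\varphi_i$ are i.i.d. uniform on $[0,2\pi)$ and independent of the $G_i$.
- $\varphi_i=t\langle G_i,e\rangle+\eta_i \pmod{2\pi}$, where $e$ is a uniformly random unit vector and the $\eta_i$ are independent $N(0,1)$.

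Hypothesis H follows from the sub-exponential hardness of learning with errors, as stated in Assumption 2.3 of Diakonikolas, Kane and Ren (2023). It is their Proposition 2.4 after rescaling, with their parameters $k=\log^{2\gamma}N$, $T=\sqrt{2\pi}/t$ and $\sigma=1/t$. As is customary for this problem, we disregard the finite precision of real inputs. We take $L$ to be computable in polynomial time.

**Theorem 4.** *Assume Hypothesis H and fix $\delta>0$. No randomized polynomial-time estimator $\hat T(\mathbf x,\mathbf y,U,V)$ satisfies*
$$\sup_\Theta\mathcal R(\hat T)\le\frac{L^2s^2}{n^2(\log n)^{2+\delta}}$$
*with probability tending to one under the spherical design.*

Under this hypothesis, thresholding is optimal among polynomial-time estimators up to logarithmic factors, although it ignores LD. For $\beta>\max(\alpha_1,\alpha_2)$, the statistical and computational rates differ by a power of $n$.

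## 3. Discussion

The rates are in $z$-score units. Means in these units grow with sample size, so the term $N_+/s$ does not suggest collecting fewer subjects.

Following Ma, Cai and Li (2018), we let the means vary independently of the covariances. In an exact fixed-design regression they would lie in the column spaces of $U$ and $V$. The upper bounds cover that submodel, but we do not claim the lower bounds for it. In particular, the hard instances of Theorem 4 lie outside it.

Two questions remain open. The first is the exact logarithmic factor when $s\ll N_+\sqrt{N_-}$. The second is whether some other correlation matrix gives a rate polynomially faster than the $n^{-1/3}$ of Corollary 1.

---

# Supplement

## A. Proofs of the Lower Bounds

In this section $N=N_1$, and we fix $\mu_i=L\cdot1\{i\le s\}$. The overlap constraint then holds for every $\theta$, the vector $\mathbf y$ carries no information, and
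$$T(\theta,\mu)=sLF,\qquad F=\frac1s\sum_{i\le s}|\theta_i|.$$
For an estimator $\hat T$, write $\hat F=\hat T/(sL)$.

**Lemma 1.** *Let $p$ be the standard normal density, or its convolution with the uniform law on $[-r,r]$ for some $r\le1$. Uniformly in such $p$ and in $\tau\ge1$,*
$$\int|z|p(z)\cos(\tau z)\,dz=-2p(0)\tau^{-2}+O(\tau^{-3}).$$

### A.1 Proof of Theorem 1

By symmetry between the studies, it suffices to bound the maximal mean squared error of $\hat F$ below by constant multiples of $N^{-1/2}$ and of $\min(1,N/s)/\log^2n$. We take $\theta=Ua$, so that $\mathbf x$ is a function of $z=a+g$.

**Part I: the bound $N^{-1/2}$.** Compare $a=0$ with the prior $a\sim N(0,\tau^2I)$, where $\tau^2=1/(10\sqrt N)$. The Kullback–Leibler divergence between the two laws of $z$ is at most $N\tau^4/4$. Their total variation distance is therefore below $0.04$.

Put $\Delta=\tau/\sqrt{2\pi}$. Under the prior, each $\theta_i$ is $N(0,\tau^2)$, so $\mathbb EF=2\Delta$ and $\mathbb EF^2\le\tau^2$. The Paley–Zygmund inequality gives $\Pr(F\ge\Delta)\ge1/(2\pi)>0.15$. Also, $\|\theta\|_\infty\le L$ with probability $1-o(1)$.

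If $\Pr(\hat F>\Delta/2)\ge0.05$ at $\theta=0$, we are done. Otherwise, the event
$$\{\hat F\le\Delta/2,\ F\ge\Delta,\ \|\theta\|_\infty\le L\}$$
has probability at least $0.05$ under the prior. In both cases the maximal mean squared error is at least $\Delta^2/80\asymp N^{-1/2}$. Only the unit length of the rows was used.

**Part II: the second bound.** Set
$$t=4\sqrt{\log n},\qquad\epsilon^2=\tfrac18\min(1,N/s),\qquad\Delta=\sqrt{2/\pi}\,\epsilon/t^2.$$
We must prove a lower bound of order $\Delta^2$. By Part I, we may assume $\Delta\ge N^{-1/4}$. Then $N^{-1/2}+s^{-1/2}=o(\Delta)$.

Under $\mathbb P_0$, let $a,g\sim N(0,I)$ and $\bar u_1,\dots,\bar u_n\sim N(0,I/N)$ be independent. Put $u_i=\bar u_i/\|\bar u_i\|_2$, so that $U$ is spherical, and write $\bar U=(\bar u_i)_{i\le n}$. Let $\mathbb P_1$ have density
$$W=\prod_{i\le s}\{1+\epsilon\psi_a(\bar u_i)\},\qquad\psi_a(\bar u)=\cos(t\langle\bar u,a\rangle)-e^{-t^2\|a\|_2^2/(2N)},$$
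with respect to $\mathbb P_0$. Each factor lies in $[0,2]$ and has conditional mean one given $a$. Hence, under $\mathbb P_1$, the vectors $a$ and $g$ are still standard normal, and $g$ is still independent of $(a,\bar U)$.

*The observations are close in law.* Let $a,a'$ be conditionally independent draws from the $\mathbb P_0$-law of $a$ given $z$. The likelihood ratio $Z=\mathbb E_0(W\mid\bar U,z)$ satisfies
$$\mathbb E_0Z^2=\mathbb E\{1+\epsilon^2\kappa(a,a')\}^s,\qquad \kappa(a,a')=\mathbb E_{\bar u}\,\psi_a(\bar u)\psi_{a'}(\bar u).$$
Direct calculation gives
$$0\le\kappa(a,a')\le\tfrac12e^{-t^2\|a-a'\|_2^2/(2N)}+\tfrac12e^{-t^2\|a+a'\|_2^2/(2N)}\le1.$$
Here $a-a'\sim N(0,I)$ and $a+a'\sim N(0,3I)$. Both squared norms exceed $N/4$ except with probability at most $2e^{-N/4}$, and when they do, $\kappa\le n^{-2}$. Thus
$$\mathbb E_0Z^2\le e^{1/n}+2e^{-N/4+\epsilon^2s}\le e^{1/n}+2e^{-N/8}\to1.$$
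The two laws of $(\bar U,z)$ are therefore $o(1)$ apart in total variation.

*The functionals are separated.* Under either law, replacing $u_i$ by $\bar u_i$ changes $F$ by $O_P(N^{-1/2})$. Indeed, the density of each pair $(a,\bar u_i)$ under $\mathbb P_1$ is at most twice its density under $\mathbb P_0$.

Let $\sigma=\|a\|_2/\sqrt N=1+O_P(N^{-1/2})$. Under $\mathbb P_j$ and given $a$, the variables $|\langle\bar u_i,a\rangle|$, $i\le s$, are independent. Their second moments are at most $2\sigma^2$, and their common mean is
$$\sigma\sqrt{2/\pi}+j\epsilon\sigma\,\mathrm{Cov}(|X|,\cos(t\sigma X)),\qquad X\sim N(0,1).$$
By Lemma 1, $F=F_j+o_P(\Delta)$ under $\mathbb P_j$, where $F_j=\sqrt{2/\pi}-j\Delta$. Consequently the events
$$E_j=\{|F-F_j|\le\Delta/4,\ \|\theta\|_\infty\le L\}$$
satisfy $\mathbb P_j(E_j)\to1$.

*Conditioning on the design.* The last two conclusions imply that the $\mathbb P_0$-expectation of
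$$\mathbb P_0(E_0^c\mid\bar U)+\mathbb P_1(E_1^c\mid\bar U)+\mathrm{TV}\big(\mathbb P_0^{\,z\mid\bar U},\mathbb P_1^{\,z\mid\bar U}\big)$$
tends to zero. With probability tending to one, this quantity is at most $1/2$.

Fix such a $\bar U$. The conditional laws of $Ua$ are two priors for model (1). Applying the total variation bound to the test that selects the $F_j$ nearest to $\hat F$ gives
$$\sum_{j=0}^1\mathbb P_j(|\hat F-F|\ge\Delta/4,\ E_j\mid\bar U)\ge\tfrac12.$$
Every estimator thus has maximal mean squared error at least $\Delta^2/64$. ∎

### A.2 Proof of Theorem 4

Suppose such an estimator exists. Take $t$ from Hypothesis H with $\gamma=\delta/8$, so that $(\log n)^{-1-\delta/2}=o(t^{-2})$.

Let $[z]_{\tau,\varphi}$ denote the point of $\{p:\tau p\equiv\varphi\pmod{2\pi}\}$ nearest to $z$, with ties rounded up. This rounding satisfies
$$[z+c]_{\tau,\varphi+\tau c}=[z]_{\tau,\varphi}+c.\tag{6}$$

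**An ideal experiment.** Let $a,g,G_1,\dots,G_n\sim N(0,I_N)$, $\eta_1,\dots,\eta_n\sim N(0,1)$ and a fair bit $j$ be independent. Set
$$u_i=\frac{G_i}{\|G_i\|_2},\qquad t_i=\frac{2t\|G_i\|_2}{\sqrt N},\qquad\theta_i=[\langle u_i,a\rangle]_{t_i,\ \eta_i+j\pi},\qquad\mathbf x=\theta+Ug.$$
Generate $V$ and $\mathbf y$ independently. With probability tending to one, $\|\theta\|_\infty\le L$ and all $t_i$ lie in $[t,3t]$.

Given the $G_i$ and $j$, the Fourier series of the wrapped normal density shows that $\theta_i$ has density
$$p_i(z)\sum_{k\in\mathbb Z}(-1)^{jk}e^{-k^2/2}\cos(kt_iz).$$
Here $p_i$ is the standard normal density convolved with the uniform law on $[-\pi/t_i,\pi/t_i]$. Let $m_j$ be the corresponding conditional mean of $F$. When all $t_i\in[t,3t]$, Lemma 1 gives
$$m_1-m_0=\frac1s\sum_{i\le s}\frac{8p_i(0)}{t_i^2}\sum_{k\ge1\text{ odd}}\frac{e^{-k^2/2}}{k^2}+O(t^{-3})\gtrsim t^{-2}.$$
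Both means can be computed from the $t_i$ to accuracy $o(t^{-2})$ in polynomial time.

Gebelein's inequality states that functions of two jointly normal variables with correlation $r$ have correlation at most $|r|$ in absolute value. After averaging over the independent $\eta_i$, it bounds the conditional covariance of $|\theta_i|$ and $|\theta_{i'}|$ by $C|\langle u_i,u_{i'}\rangle|$. For $i\ne i'$, this bound has expectation $O(N^{-1/2})$. Hence
$$F=m_j+O_P(s^{-1/2}+N^{-1/4}).$$

The noise is independent of $(\theta,U,V)$, so the assumed risk bound gives $\hat F=F+o_P(t^{-2})$. Choosing the $m_j$ nearest to $\hat F$ therefore recovers $j$ with probability $1-o(1)$.

**The reduction.** Given $n$ pairs $(G_i,\varphi_i)$, form $u_i$ and $t_i$ as above. Independently draw $j$, $(V,\mathbf y)$, $z\sim N(0,2I)$ and $\xi'\sim N(0,I/4)$. Set
$$x_i=[\langle u_i,z\rangle]_{t_i,\ \varphi_i+t_i\langle u_i,\,z/2+\xi'\rangle+j\pi}.$$
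Run the preceding procedure, and accept if it recovers $j$.

If the $\varphi_i$ are uniform, the input of the procedure is independent of $j$. The acceptance probability is then $1/2$.

In the other case, put
$$\xi=\sqrt N e/2,\qquad g=z/2+\xi+\xi',\qquad a=z-g.$$
Since $t\langle G_i,e\rangle=t_i\langle u_i,\xi\rangle$, identity (6) gives $\mathbf x=\theta+Ug$, with $\theta$ defined as in the ideal experiment.

If $\xi$ were $N(0,I/4)$, then $a$ and $g$ would be independent standard normal vectors, and the experiment would be exactly the ideal one. The actual law is obtained from this by conditioning on $4\|\xi\|_2^2=N$. By Bayes' formula, that conditioning multiplies the density of $\xi+\xi'$ by
$$\frac{\text{conditional density of }4\|\xi\|_2^2\text{ at }N\text{, given }\xi+\xi'}{\text{density of }\chi^2_N\text{ at }N}.$$
The denominator is of order $N^{-1/2}$. Given $\xi+\xi'$, the variable $8\|\xi\|_2^2$ is noncentral $\chi_N^2$. It is thus the sum of a $\chi^2_{N-1}$ variable and an independent variable, so the numerator is $O(N^{-1/2})$.

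The experiment depends on $(\xi,\xi')$ only through their sum. Its failure probability is therefore at most a constant times that of the ideal experiment, and the acceptance probability tends to one. Since $N_1$ takes every large integer value as $n$ varies, this contradicts Hypothesis H. ∎

## B. Proofs of the Risk Upper Bounds

For $w=(u,v)$, $w'=(u',v')$ and a positive measure $Q$, define
$$\rho(w,w')=\max(|\langle u,u'\rangle|,|\langle v,v'\rangle|),\qquad
\Lambda(Q)=\max\Big(\Big\|\int uu^\top dQ\Big\|_{\rm op},\Big\|\int vv^\top dQ\Big\|_{\rm op}\Big).$$

**Proposition 3.** *Let $\nu$ be a fixed complex measure with $|\nu|\le2Q$, where $Q$ has mass at most one. Let $(\hat a,\hat b)\sim N((a,b),2I)$ and $t=t_{kl}$. Then $e^{t^2/2}\int e_{kl}(w;\hat a,\hat b)\,d\nu$ has mean $\int e_{kl}(w;a,b)\,d\nu$, and its variance is at most*
$$4t^2\Lambda(Q)+4\iint(e^{t^2\rho}-1-t^2\rho)\,dQ\,dQ.$$

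**Lemma 2.** *Let $Q$ have mass at most one and density at most $n^3$ with respect to $P$. Under (5),*
$$\Lambda(Q)\lesssim\frac{\log n}{N_-},\qquad\iint e^{\rho\sqrt{N_-/\log n}}\,dQ\,dQ\lesssim1.$$
*Under the spherical design, moreover, $\iint e^{\rho\sqrt{N_-}}\,dQ\,dQ\lesssim1$.*

**Lemma 3.** *Under the spherical design, fix $m\ge N_+$. With probability $1-O(1/n)$,*
$$\max_{i\ne j}\rho(w_i,w_j)^2\lesssim\frac{\log n}{N_-},\qquad\max_{|S|=m}\Lambda\Big(\frac1m\sum_{i\in S}\delta_{w_i}\Big)\lesssim\frac{\log n}{N_-}.$$

### B.1 Proof of Theorem 2

Fix a design satisfying the conclusions of Proposition 2 and Lemma 3. The linear independence required by Proposition 1 holds almost surely. Fix $(\theta,\mu)\in\Theta$, and consider the event
$$\mathcal E=\{\|Ua\|_\infty,\|Vb\|_\infty\le M,\quad\|a\|_2,\|b\|_2\le n\}.$$
Its complement has probability $O(n^{-15})$. Since $T$ and $\widehat T$ lie in $[0,sL^2]$ and $L\le n$, the complement contributes $O(s^2L^2n^{-13})$ to the mean squared error.

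Condition on $(a,b)\in\mathcal E$. By (2), all the measures $\nu_{kl}$ and $\tilde\nu_{kl}$ are now fixed, and (3) holds. Projection onto $[0,sL^2]$ can only reduce the error, so we analyze (4). We use
$$\sum_k\lambda_k\le7L,\qquad\sum_{\max(|k|,|l|)>J}\lambda_k\lambda_l\lesssim\frac{LM}{J+1}\quad(J\ge0).\tag{7}$$

**Bias.** For $|k|,|l|\le K$, the vector $A=\omega(ka,lb)$ has norm at most $n^2$. By Propositions 2 and 3 and (7), the absolute bias is at most a constant times
$$m\left(\frac{LM}K+\frac{LM}{K_0}\sqrt{\frac{N_+\log n}m}\right)\lesssim mL\left(N_-^{-1/4}+\sqrt{N_+/m}\right).\tag{8}$$

We bound the standard deviation of (4) by summing the standard deviations of its terms.

**Low frequencies.** The term $k=l=0$ has variance zero. If $\max(|k|,|l|)\le K_0$, then $t_{kl}^2\le\frac12\log N_-$. Apply Proposition 3 with $Q=m^{-1}\sum_{i\in S}\delta_{w_i}$.

The diagonal contributes at most $e^{t_{kl}^2}/m\le\sqrt{N_-}/m$ to the double integral. By Lemma 3, the other contributions to the variance are $O(\log^3n/N_-)$. By (7), the total standard deviation of these terms is at most a constant times
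$$mLM\left(\frac{\log^{3/2}n}{\sqrt{N_-}}+\frac{N_-^{1/4}}{\sqrt m}\right).$$
This is dominated by the right side of (8), because $N_-$ grows as a power of $n$.

**High frequencies.** For the remaining terms, $t=t_{kl}$ satisfies $t^2\le\sqrt{N_-}/2$. Therefore
$$e^{t^2\rho}-1-t^2\rho\le t^4\rho^2e^{t^2\rho}\lesssim\frac{t^4}{N_-}e^{\rho\sqrt{N_-}}.$$
Proposition 3 and Lemma 2, with $dQ=\frac12|f_{kl}|\,dP$, give a variance of $O\{(t^2\log n+t^4)/N_-\}$. Since $t_{kl}\lesssim(|k|+|l|)/M$, the total standard deviation is at most a constant times
$$\frac{mL}{\sqrt{N_-}}\sum_{k=1}^K\frac M{k^2}\left(\frac{k\sqrt{\log n}}M+\frac{k^2}{M^2}\right)\lesssim\frac{mL}{\sqrt{N_-}}\left(\log^{3/2}n+\frac KM\right)\lesssim mLN_-^{-1/4}.$$
Combining the three bounds with $s\le m\le12s$ proves the first statement.

**Thresholding.** Except with probability $O(n^{-31})$, all noise coordinates in (1) are at most $M$ in absolute value. In that case
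$$|\theta_i|-2M\le(|x_i|-M)_+\le|\theta_i|,$$
and likewise for $\mu_i$. Coordinates outside the overlap contribute zero, and each coordinate inside it contributes an error of at most $4ML$. This proves the second statement. ∎

### B.2 Proof of Corollary 1

Take $s=L=n$, $N_1=N_2=\lfloor n^{2/3}\rfloor$ and $\mu=(L,\dots,L)$. With probability tending to one over $U$, some $V$ makes the conclusion of Theorem 2 hold. Simulating $\mathbf y$ and using $\widehat T/(nL)$ gives the upper bound. Part I of Section A.1 uses this same $\mu$ and gives the lower bound. Lemma 3 bounds the off-diagonal entries. ∎

### B.3 Proof of Theorem 3

Place the $j$th SNP of every block in group $j$, so that Proposition 2 applies. Let $N_*=N_-/\log n$. Use (4) with
$$S=\{1,\dots,n\},\qquad K_0=0,\qquad K=\lfloor MN_*^{1/4}/5\rfloor.$$
Condition on $\mathcal E$ as in Section B.1. By (7) and Proposition 2, the absolute bias is at most a constant times
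$$nL\left(N_*^{-1/4}+M\sqrt{\ell N_+\log n/n}\right).$$
By the first part of Lemma 2, the high-frequency calculation holds with $N_*$ in place of $N_-$. It gives a standard deviation of $O(nLN_*^{-1/4})$. Squaring and dividing by $n^2$ completes the proof. ∎

## C. Proofs of Propositions 1–3

### C.1 Proof of Proposition 1

We may assume $s\le n/10$. Distinct elements of $\mathbf x+\mathrm{col}(U)$ agree in fewer than $N_1\le s$ coordinates. The analogous statement holds for $\mathbf y+\mathrm{col}(V)$.

Call a vector *special* if it has at least $0.45n$ zeros. Every pair with overlap at most $s$ has a special member. Each coset has at most two special elements, since the zero sets of three would cover at least $1.35n-3s>n$ coordinates.

Fix a special element, with support $A$. If $|A|\le3s$, all overlaps involving it lie in $A$. If $|A|>3s$, any two of its partners vanish together on at least $|A|-2s>s$ coordinates, so they coincide. In either case its overlaps cover at most $3s$ coordinates. Summing over at most four special elements proves the claim. ∎

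### C.2 Proof of Proposition 2

Write $d=N_1+N_2$ and $m=|S|$. Consider the functions
$$w\mapsto\cos(\langle w,A\rangle+\varphi),\qquad\|A\|_2\le n^2,\quad\varphi\in\mathbb R.$$
On the product of the two spheres, this class has a $1/n$-net $\mathcal F$ in supremum norm. We can take $\mathcal F$ closed under negation, with $|\mathcal F|\le n^{C_1d}$ for an absolute integer $C_1$.

Let $\mathcal K$ be the set of real functions with $\|f\|_{L^1(P)}\le1$ and $\|f\|_\infty\le n^3$. By treating real and imaginary parts separately, it suffices to show that for all $c_i\in[-1,1]$,
$$\inf_{f\in\mathcal K}\max_{\psi\in\mathcal F}\left\{\frac1m\sum_{i\in S}c_i\psi(w_i)-\int\psi f\,dP\right\}\lesssim\sqrt{\frac{\ell d\log n}m}.\tag{9}$$

**Step 1: an event for the design.** Let $\bar\psi$ be an average of $k$ elements of $\mathcal F$. Let $\tau(\bar\psi)$ be the least $\tau\ge0$ with $P(|\bar\psi|>\tau)\le n^{-2}$, and put $B=\{|\bar\psi|>\tau(\bar\psi)\}$.

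The probability that $B$ contains at least $J$ points from a given group is at most
$$\Big\{\sum_i\Pr(w_i\in B)\Big\}^J=\{nP(B)\}^J\le n^{-J}.$$
Take $J=(C_1+2)dk$, and apply a union bound over the groups, the averages and $k\ge1$. With probability $1-O(1/n)$, every such average satisfies
$$\#\{i:|\bar\psi(w_i)|>\tau(\bar\psi)\}\le(C_1+2)\ell dk.\tag{10}$$
This event does not involve $S$ or the $c_i$. Fix a design in it.

**Step 2: the convex hull.** Fix $\psi\in\mathrm{conv}(\mathcal F)$. Let $q\ge0$ be the least number with $P(|\psi|>q)\le n^{-3}$.

For $\delta\in(0,1]$, take $k=\lceil32\delta^{-2}\log n\rceil$. Let $\bar\psi$ be the average of $k$ independent draws from a distribution on $\mathcal F$ with mean $\psi$. By Hoeffding's inequality, each fixed point belongs to $D=\{|\bar\psi-\psi|>\delta/2\}$ with probability at most $2n^{-4}$. Hence
$$\mathbb E\big[\#\{i:w_i\in D\}+n^3P(D)\big]<1.$$

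Choose a realization for which $D$ contains no $w_i$ and $P(D)<n^{-3}$. Then $P(|\bar\psi|>q+\delta/2)\le2n^{-3}$, so $\tau(\bar\psi)\le q+\delta/2$. Every $i$ with $|\psi(w_i)|>q+\delta$ is therefore counted in (10). Integrating over $\delta$ gives
$$\frac1m\sum_{i\in S}|\psi(w_i)|\le q+\int_0^1\min\Big(1,\frac{C\ell d\log n}{m\delta^2}\Big)d\delta\le q+2\sqrt{\frac{C\ell d\log n}m}.\tag{11}$$

**Step 3: duality.** By the definition of $q$, we have $P(|\psi|\ge q)\ge n^{-3}$. The function
$$f=\frac{\mathrm{sign}(\psi)\,1\{|\psi|\ge q\}}{P(|\psi|\ge q)}$$
thus belongs to $\mathcal K$, and $\int\psi f\,dP\ge q$. By (11), for every $\psi\in\mathrm{conv}(\mathcal F)$, some $f\in\mathcal K$ makes the expression in braces in (9) at most $2\sqrt{C\ell d\log n/m}$.

That expression is affine in each argument, and the image of $\mathcal K$ in $\mathbb R^{\mathcal F}$ is bounded and convex. The finite-dimensional minimax theorem now gives (9). ∎

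### C.3 Proof of Proposition 3

The mean follows from the Gaussian characteristic function. Put
$$d\nu^\circ=e_{kl}(w;a,b)\,d\nu,\qquad \zeta(w,w')=2\omega^2\{k^2\langle u,u'\rangle+l^2\langle v,v'\rangle\}.$$
The same formula shows that the variance equals
$$\iint(e^\zeta-1)\,d\nu^\circ(w)\,d\overline{\nu^\circ}(w').$$
The term linear in $\zeta$ is
$$2\omega^2\Big\{k^2\Big\|\int u\,d\nu^\circ\Big\|_2^2+l^2\Big\|\int v\,d\nu^\circ\Big\|_2^2\Big\}.$$
It is at most $4t^2\Lambda(Q)$, by the Cauchy–Schwarz inequality applied in each direction. For the remainder, use $|\zeta|\le t^2\rho$ and $0\le e^\zeta-1-\zeta\le e^{|\zeta|}-1-|\zeta|$. ∎

## D. Proofs of Technical Lemmas

**Proof of Lemma 1.** Put $q(z)=zp(z)$. Three integrations by parts give
$$\int_0^\infty q(z)\cos(\tau z)\,dz=-\frac{p(0)}{\tau^2}+\frac1{\tau^3}\int_0^\infty q'''(z)\sin(\tau z)\,dz.$$
The density $p$ is even, and $\|q'''\|_1$ is uniformly bounded. ∎

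**Proof of Lemma 2.** By (5), for every unit vector $e$ and every $r>0$,
$$\int\langle u,e\rangle^2dQ\le r^2+2n^3e^{-c_0N_1r^2}.$$
Taking $r^2=4\log n/(c_0N_1)$, and arguing likewise for $v$, bounds $\Lambda(Q)$. Also, for each $w'$ and $y>0$,
$$Q\big\{w:\rho(w,w')\sqrt{N_-/\log n}>y\big\}\le\min(1,4n^{3-c_0y^2}).$$
Integrating this tail gives the first exponential bound.

For the spherical design, write $N=N_1$, and let $f$ be the density of the $u$-marginal of $Q$ with respect to the uniform law. Let $G,G'$ be jointly normal standard vectors with cross-covariance $rI$, where $r=\pm N^{-1/2}$. Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb E\,\Phi(G)\Phi(G')\le\|\Phi\|_{1+|r|}^2$. Applied to $\Phi(G)=f(G/\|G\|_2)$, it gives
$$\mathbb E\,\Phi(G)\Phi(G')\le n^{6/\sqrt N}\lesssim1.$$

The density of $(G,G')$ relative to an independent pair is at least
$$\exp\left\{\frac{2r\langle G,G'\rangle-r^2(\|G\|_2^2+\|G'\|_2^2)}{2(1-r^2)}\right\}.$$
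Under the independent law, the radii and directions are all independent. Average over the radii by Jensen's inequality, writing $R=\mathbb E\|G\|_2$. This yields
$$\iint\exp\left\{\frac{rR^2\langle u,u'\rangle-r^2N}{1-r^2}\right\}dQ\,dQ\lesssim1.$$
The Gaussian Poincaré inequality gives $R^2\ge N-1$, so $|r|R^2/(1-r^2)\ge\sqrt N$. Also $r^2N/(1-r^2)\le2$. Adding the bounds for the two signs of $r$ gives
$$\iint e^{\sqrt N|\langle u,u'\rangle|}\,dQ\,dQ\lesssim1.$$
The same argument applies to $v$, and the sum of the two bounds proves the claim. ∎

**Proof of Lemma 3.** The first assertion follows from (5) and a union bound over pairs.

For the second, (5) with $c_0=1/2$ gives $\mathbb E\exp(N_1\langle u_i,e\rangle^2/4)\le3$. For fixed $S$ and $e$, therefore,
$$\Pr\Big\{N_1\sum_{i\in S}\langle u_i,e\rangle^2>12m\log n\Big\}\le3^mn^{-3m}.$$
Take a union bound over at most $n^m$ sets $S$ and a $1/4$-net of the sphere of size at most $9^{N_1}\le9^m$. The operator norm is at most twice the maximum of the quadratic form over this net. The argument for $V$ is identical. ∎
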